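# A Short Proof That Parent Assignment Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parent assignment problem one seeks the set of attributes that explains a given attribute at the least penalized likelihood cost. Koivisto (COLT 2006) proved that approximating this problem to a ratio less than 2 is LOGSNP-hard for a class of costs that includes MDL, BIC, and AIC. We derive the theorem, for the whole class, from one chain of inequalities, which shows that an approximation algorithm must itself output a small dominating set. The proof needs no formula for the maximum likelihood and never evaluates a cost, so one of the three original hypotheses can be dropped. Applied to disjoint copies of a graph, the same chain gives LOGSNP-hardness for every constant ratio. This replaces a second, longer reduction that had a weaker conclusion.

## 1 Introduction

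Score-based learning of a Bayesian network requires choosing parents for each attribute. Under the full-multinomial model, the cost of a parent set is a penalty for its size plus the negative logarithm of the maximum likelihood. Exact methods search a large space of candidate sets (see, e.g., [1]), and the usual justification for this is the work of Koivisto [2]. His main result [2, Theorem 3] concerns every penalty that satisfies three conditions, among them the MDL and AIC penalties. It states that approximating the least cost to the ratio $2-\epsilon$ is as hard as deciding whether a directed graph has a dominating set of logarithmic size.

We know of no other proof of this theorem. The original proof writes the maximum likelihood as a sum of entropy terms, and five lemmas relate that sum to domination through "collisions" and the stacking of matrices. The reduction then computes the cost of the approximate solution and compares it with a threshold, with separate analyses of positive and negative instances. Larger constant ratios require another reduction [2, Theorem 4 and Corollary 2], which yields only an approximation scheme for the domination problem.

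In this paper we keep the data matrix of [2] but use the approximation algorithm differently: we ignore the cost of its output and test whether the output is a small dominating set. This test cannot accept a negative instance, so only positive instances need analysis. No sums of logarithms are computed or compared, and the penalty need not even be computable. The entropy formula and the lemmas on collisions and stacking are not needed either, because the two likelihood bounds we use can be read off the definition. What remains is one short lemma, and it serves all constant ratios at once.

Section 2 gives the definitions, and Sect. 3 contains the whole proof of the main theorem. The later sections are by-products: Sect. 4 treats arbitrary constant ratios, and Sect. 5 recovers the results of [2] on decision problems, including the one for the NML cost. Section 6 discusses related work.

## 2 Preliminaries

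Logarithms are binary. The data is a 0-1 matrix $X$ with $m$ rows and $n$ columns. The last column, $\mathbf{x}_n$, is the *child*. A *parent set* is a subset $S\subseteq\{1,\ldots,n-1\}$, and $x^i_S$ denotes the restriction of row $i$ to $S$.

### 2.1 The Penalized Likelihood Cost

For a parent set $S$, the full-multinomial model has one parameter $\theta_u\in[0,1]$ for each $u\in\{0,1\}^{S}$, the probability that the child is 1 when the parents take the value $u$. The rows are independent, so a child column $\mathbf{y}\in\{0,1\}^m$ has the likelihood

$$P_{S,\theta}(\mathbf{y})=\prod_{i:\,y_i=1}\theta_{x^i_S}\prod_{i:\,y_i=0}\bigl(1-\theta_{x^i_S}\bigr).$$

Given a positive penalty function $\alpha$, the cost of $S$ is

$$\gamma(S)=\alpha(m,|S|)+\beta(S),\qquad\text{where}\quad \beta(S)=-\log\max_\theta P_{S,\theta}(\mathbf{x}_n)\ \ge 0 .$$

The conditions imposed on $\alpha$ in [2] are the following, with (A1) in the quantitative form used in the proofs there.

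- **(A1)** There are positive integers $a,b$ such that $\alpha(m,k)\le a2^{bk}\log m$ whenever $m\ge2$ and $k\le m$.
- **(A2)** The value $\alpha(m,k)$ is computable in time polynomial in $m$ and $k$.
- **(A3)** $\alpha(m,k+1)\ge 2\,\alpha(m,k)$ for all $m$ and $k$.

The MDL (or BIC) penalty $2^{k-1}\lceil\log m\rceil$ and the AIC penalty $2^k$ satisfy all three, with $a=b=1$. We do not use (A2) until Sect. 5.

### 2.2 The Two Problems

**Min Parent Assignment** $(\alpha)$
*Input:* An $m\times n$ 0-1 matrix $X$.
*Output:* A parent set $S$ that minimizes $\gamma(S)$.

An algorithm has *ratio less than* $\rho$ if its output $S$ always satisfies $\gamma(S)<\rho\cdot\min_{S'}\gamma(S')$. Since costs are positive, this includes every algorithm with ratio $\rho-\epsilon$, even if $\epsilon>0$ depends on the input.

For a node $i$ of a directed graph, let $N[i]$ consist of $i$ and all $j$ such that $(i,j)$ is an arc. A set of nodes is *dominating* if it intersects every $N[i]$.

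**Log Dominating Set** (Log-DS)
*Instance:* A directed graph $G$ on the nodes $1,\ldots,n-1$.
*Question:* Is there a dominating set of at most $\lceil\log n\rceil$ nodes?

Like [2], we reduce from this problem. The following result serves only to express the conclusion in terms of the class LOGSNP.

**Theorem 1 ([3]).** Log-DS *is LOGSNP-complete.*

## 3 A Ratio Less Than 2 Reveals a Small Dominating Set

Let $G$ be a directed graph on the nodes $1,\ldots,n-1$. For each node $i$, form a row consisting of the indicator vector of $N[i]$ followed by the child value 1. Add one all-zero row, whose child value is thus 0. Let $X(G,r)$ be the $rn\times n$ matrix in which each of these $n$ rows occurs $r$ times.

The main theorem needs only the case $c=1$ of the next lemma.

**Lemma 1.** *Let $\alpha$ satisfy (A1) and (A3), let $c\ge1$ be a fixed integer, and let $\mathcal A$ be an algorithm for* Min Parent Assignment $(\alpha)$ *with ratio less than $2^c$. Given $G$ and $k$, one can construct in time polynomial in $n$ and $2^k$ a matrix $X$ with the following property: if $G$ has a dominating set of size at most $k$, then $\mathcal A(X)$ is a dominating set of size less than $k+c$.*

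*Proof.* Put $B=a2^{b(k+c)}$, $r=nB^2$, and $X=X(G,r)$. This matrix has $m=(nB)^2$ rows, so it can be written down within the stated time. By (A1), $\alpha(m,k+c)\le 2B\log(nB)\le 2r$.

Let $D$ be a dominating set with $|D|\le k$. In every row the child equals the OR of the entries in $D$. Taking $\theta_u=\mathrm{OR}(u)$ therefore gives likelihood 1, and $\beta(D)=0$. By the guarantee of $\mathcal A$ and by (A3), the output $S=\mathcal A(X)$ satisfies

$$\alpha(m,|S|)+\beta(S)\;<\;2^c\,\alpha(m,|D|)\;\le\;\alpha(m,k+c)\;\le\;2r. \tag{1}$$

Both terms on the left are nonnegative and $\alpha(m,\cdot)$ is increasing. Hence $|S|<k+c$ and $\beta(S)<2r$.

Suppose that $S$ misses some $N[i]$. Then the row of $i$ and the all-zero row both vanish on $S$, but have opposite child values. For every $\theta$, their copies contribute the factor $\bigl(\theta_{\mathbf 0}(1-\theta_{\mathbf 0})\bigr)^r\le 4^{-r}$ to the likelihood, and no other factor exceeds 1. Thus $\beta(S)\ge 2r$, a contradiction. So $S$ is dominating. □

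The main theorem of [2] follows, without the hypothesis (A2).

**Theorem 2.** *If $\alpha$ satisfies (A1) and (A3), then approximating* Min Parent Assignment $(\alpha)$ *to a ratio less than 2 is LOGSNP-hard.*

*Proof.* Let $\mathcal A$ be a polynomial-time algorithm with ratio less than 2. Given an instance of Log-DS, apply Lemma 1 with $c=1$ and $k=\lceil\log n\rceil$, and accept exactly when $\mathcal A(X)$ is a dominating set of size at most $k$. By the lemma this decides Log-DS, and it takes polynomial time because $2^k<2n$. □

## 4 Every Constant Ratio Is Hard

For larger $c$, Lemma 1 overshoots by fewer than $c$ nodes. If these are shared among $c$ copies of the graph, some copy gets none.

**Theorem 3.** *If $\alpha$ satisfies (A1) and (A3), then approximating* Min Parent Assignment $(\alpha)$ *to any constant ratio is LOGSNP-hard.*

*Proof.* Let $\mathcal A$ be a polynomial-time algorithm with ratio less than $2^c$, for some integer $c\ge 1$. Let $G$ be an instance of Log-DS and $k=\lceil\log n\rceil$. Apply Lemma 1 to the disjoint union of $c$ copies of $G$, with $ck$ in place of $k$. This takes polynomial time, since $2^{ck}<(2n)^c$.

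If $G$ has a dominating set of size at most $k$, then $\mathcal A$ returns a dominating set of the union with fewer than $c(k+1)$ nodes. Its restriction to each copy dominates that copy, and some restriction has at most $k$ nodes. We accept exactly when one of the $c$ restrictions is a dominating set of size at most $k$. □

**Corollary 1.** *Unless* LOGSNP $=$ P, *no polynomial-time algorithm approximates the MDL, BIC, or AIC cost to a constant ratio.*

Running the same procedure for $k=1,\ldots,\lceil\log n\rceil$ finds a minimum dominating set whenever one of size at most $\lceil\log n\rceil$ exists. This strengthens [2, Corollary 2], which obtains an approximation scheme for that task from a constant-ratio algorithm.

## 5 The Decision Problems Are Hard as Well

The two likelihood bounds in the proof of Lemma 1 did not depend on $\alpha$ or on the value of $r$. Thus, for every matrix $X(G,r)$,

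$$\beta(S)=0\ \text{ if $S$ is dominating},\qquad \beta(S)\ge 2r\ \text{ otherwise}. \tag{2}$$

The next statement contains [2, Theorem 2]. It also shows that, when (A2) holds, estimating the optimal cost is hard even if no parent set is asked for.

**Corollary 2.** *Let $\alpha$ satisfy (A1–A3). Given $X$ and $t$, it is LOGSNP-hard under many-one reductions to distinguish $\min_S\gamma(S)\le t$ from $\min_S\gamma(S)\ge 2t$.*

*Proof.* Take $X$ and $k$ as in the proof of Theorem 2, and let $t=\alpha(m,k)$. By (2), a dominating set of size at most $k$ costs at most $t$. Every other set costs at least $\min\{\alpha(m,k+1),2r\}=\alpha(m,k+1)\ge 2t$. □

The NML cost is $\gamma_{\mathrm{NML}}(S)=\alpha_{\mathrm{NML}}(S)+\beta(S)$, with the data-dependent penalty

$$\alpha_{\mathrm{NML}}(S)=\log\sum_{\mathbf y\in\{0,1\}^m}\max_\theta P_{S,\theta}(\mathbf y)\ \ge 0 .$$

**Theorem 4 ([2, Theorem 6]).** *Given $X$ and integers $t$ and $k$, it is NP-complete to decide whether some parent set $S$ satisfies $|S|\le k$ and $\gamma_{\mathrm{NML}}(S)\le t$.*

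*Proof.* We reduce from the NP-complete problem of deciding whether $G$ has a dominating set of size at most $k$ [4]. Let $X=X(G,2n^2)$, so that $m=2n^3$, and let $t=3n^2$.

Fix $S$, and let $m_u$ count the rows with parent value $u$. At most $n$ values $u$ occur. For each of them, whatever $\mathbf y$ is, the maximizing $\theta_u$ is one of the frequencies $0,1/m_u,\ldots,1$. So some set $\Theta$ of at most $(m+1)^n$ parameter vectors contains a maximizer for every $\mathbf y$. Since $m+1\le(2n)^3\le 2^{3n}$,

$$2^{\alpha_{\mathrm{NML}}(S)}\le\sum_{\theta\in\Theta}\sum_{\mathbf y}P_{S,\theta}(\mathbf y)=|\Theta|\le 2^{3n^2}.$$

By (2), dominating sets cost at most $3n^2$ and all other sets cost at least $4n^2$. This proves NP-hardness.

For membership in NP, take any $X$ and $S$, and let $m_{uv}$ count the rows with parent value $u$ and child value $v$. Grouping the rows by $u$ gives, with $0^0=1$,

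$$2^{\gamma_{\mathrm{NML}}(S)}=\prod_{u:\,m_u>0}\frac{\sum_{j=0}^{m_u}\binom{m_u}{j}\,j^{\,j}(m_u-j)^{m_u-j}}{m_{u0}^{m_{u0}}\,m_{u1}^{m_{u1}}}.$$

This rational number can be computed and compared with $2^t$ in polynomial time. □

## 6 Concluding Remarks

The hardness of approximation comes down to inequality (1). Each parent at least doubles the penalty, so a ratio below $2^c$ pays for fewer than $c$ extra parents, and with enough repeated rows it cannot pay for an undominated node.

Several ingredients come from earlier work. The matrix $X(G,r)$ is Koivisto's stacked "reflex", and (2), which we proved directly, is the statement of his Lemma 5. The plan of the NML reduction and the factorization used for membership in NP are also his [2]. Encoding a covering problem by incidence vectors and one all-zero example is an older idea in feature selection; see Davies and Russell [5]. Taking disjoint copies is the classical way to remove an additive error [4, Chap. 6], and our bound on the NML penalty is the standard count of types [6, Chap. 11]. The contribution here is the direct argument of Lemma 1, together with its two consequences: (A2) is unnecessary, and every constant ratio is LOGSNP-hard.

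We have not considered ratios that grow with the input, for which [2, Theorem 4] gives a conditional result. The degree of the polynomial in our reduction grows with $c$, so Theorem 3 does not extend directly to such ratios. It would be interesting to know whether they are LOGSNP-hard too.

## References

1. Karan, S., Zola, J.: Scalable exact parent sets identification in Bayesian networks learning with Apache Spark. arXiv:1705.06390 (2017)
2. Koivisto, M.: Parent assignment is hard for the MDL, AIC, and NML costs. In: Learning Theory (COLT 2006), LNAI 4005, Springer (2006) 289–303
3. Papadimitriou, C.H., Yannakakis, M.: On limited nondeterminism and the complexity of the V-C dimension. Journal of Computer and System Sciences **53** (1996) 161–170
4. Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W. H. Freeman (1979)
5. Davies, S., Russell, S.: NP-completeness of searches for smallest possible feature sets. In: AAAI Fall Symposium on Relevance, AAAI Press (1994)
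6. Cover, T.M., Thomas, J.A.: Elements of Information Theory. 2nd edn. Wiley (2006)
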